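# Beyond $O(\log N)$ Iterations? The Parallel Complexity of Multi-Class Fair Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-class classifier can be made group-fair by projecting it, in KL-divergence, onto the set of fair classifiers. The `FairProjection` algorithm of Alghamdi et al. does this with a stated guarantee of $O(\log N)$ parallel iterations on $N$ samples. We determine how many iterations *any* algorithm needs when computationally unbounded workers exchange $B$-bit messages.

For equalized odds, suppose the projection changes log-odds by at most $R$. The number of rounds needed for accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon)/\log B)$ when $R$ is small compared with $\log B$. It jumps to $\Theta(R\log(1/\varepsilon)/\log B)$ when $R$ is large. Thus $\log N$ rounds can be necessary even when all scores stay inverse-polynomial in the number of classes, and $N^{\Omega(1)}$ rounds are necessary in general. For statistical parity, $\Theta(\log\log N)$ rounds are necessary and sufficient. The lower bounds are unconditional. They use two equally large groups, a perfectly calibrated base classifier, and any fixed fairness tolerance.

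## 1 Introduction

Post-processing repairs an unfair model without retraining it. In the information-projection approach [AAW+20, AHJ+22], the scores of a base classifier are multiplied by a *tilt*, whose parameters solve a convex dual problem. `FairProjection` [AHJ+22] solves this problem in iterations. Each iteration performs a local computation on every sample and then aggregates the results.

The local computations run in parallel, so the sequential cost is the number of aggregations. Theorems 3 and 4 of [AHJ+22] state that $O(\log N)$ of them reach dual accuracy $O(N^{-1/2})$, with constants that depend on the instance. The same bound is given for statistical parity, equalized odds, and overall accuracy equality.

This leaves three questions. Is $\log N$ necessary? How large must the hidden constant be? Does the fairness criterion matter? We answer them for algorithms that may communicate anything, including Hessians, higher derivatives, and selected samples.

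Our contributions are as follows. **(i)** For equalized odds, we prove upper and lower bounds that match up to constants, jointly in the accuracy, the message length, and the size of the tilt. **(ii)** We deduce that the constant in any $O(\log N)$ guarantee must grow polynomially with the number of classes $C$. **(iii)** For statistical parity, we show that an exponential improvement is possible, and that the optimal order of convergence with $C^b$-bit messages is $\Theta(b)$.

| Criterion | Largest change in log-odds | Classes | Optimal number of rounds |
|---|---|---|---|
| Overall accuracy equality | any | $\log^4 N$ | at most $1$ |
| Statistical parity | any | $\log^4 N$ | $\Theta(\log\log N)$ |
| Equalized odds | $1$ | $\log^4 N$ | $\Theta(\log N/\log\log N)$ |
| Equalized odds | large constant $\times\log C$ | $\log^4 N$ | $\Theta(\log N)$ |
| Equalized odds | any | small power of $N$ | $N^{\Omega(1)}$ |

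**Table 1.** Our results for two groups, accuracy $N^{-1/2}$, and messages of $C^b$ bits, where $b$ is a large constant.

**Related work.** Known lower bounds for fair classification are mostly statistical [ZCD24, HZ24]. We know of no earlier multi-round lower bound for fair post-processing. The closest results come from distributed optimization. Arjevani and Shamir [AS15] prove multi-round bounds for quadratics under a structural restriction on the algorithm. Assadi, Karpov and Zhang [AKZ19] allow arbitrary messages. They show that solving a planar linear program with $n$ constraints in $r$ rounds takes roughly $n^{1/(2r)}$ bits or more, which yields at most logarithmically many rounds. Dagan and Feldman [DF20] treat non-interactive protocols. A $\log\log(1/\varepsilon)$ lower bound is known for second-order *oracles* [ASS19], and Theorem 3 gives one for arbitrary messages. These works design their own objectives. In a fair projection, the same scores determine both the objective and all the constraints.

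We reduce from pointer chasing [NW91, Yeh20, MYZ24]. Alternating the links of a chain between two machines follows [AS15], and our chain of nearly orthogonal codewords is in the spirit of [Nem94]. Our upper bounds combine known tools: Hessian stability and trust regions [Bac10, CMTV17, KSJ18], sensitivity sampling [LS10], and Taylor models. A rate of the form $O(R\log(1/\varepsilon))$ is familiar from that literature. For a Euclidean radius, acceleration improves $R$ to $R^{2/3}$ [CJJ+20, Doi23]. Theorem 2 shows that no protocol accelerates in terms of the size of the tilt.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_C$ for the probability simplex, and $\sigma(y)=1/(1+e^{-y})$. For a vector $v$, $\operatorname{osc}v=\max_c v_c-\min_c v_c$. Logarithms are natural. The tolerance $\alpha\in(0,1)$ is fixed, and implicit constants depend only on $\alpha$ unless stated otherwise.

## 2 Model and preliminaries

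**Classifiers and fairness criteria.** Each point $x$ of a finite set $\mathcal X$ has a group $s(x)\in\{1,2\}$ and a base score $p(x)\in\Delta_C$. Under the data distribution $P$, each group has probability $1/2$, and the label $Y$ has conditional law $p(X)$. We write $\mathbb E_a$ for expectation within group $a$, and $\bar a$ for the other group. A classifier $h:\mathcal X\to\Delta_C$ has the group rates

$$
r_a(c')=\mathbb E_a[h_{c'}],\qquad r_a(c,c')=\frac{\mathbb E_a[p_ch_{c'}]}{\mathbb E_a[p_c]},\qquad r_a=\mathbb E_a[p^Th].
$$

These correspond to statistical parity (SP), equalized odds (EO), and overall accuracy equality. As in [AHJ+22], each criterion requires $|r_a-\bar r|\le\alpha\bar r$, where $\bar r$ is the same rate in the whole population.

The constraints take the form $\mathbb E[Gh]\le0$, where $G(x)$ has $K=4C$, $4C^2$, or $4$ rows, respectively. For EO the rows are

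$$
\Big(\pm\frac{\mathbb 1[s(x)=a]}{P(s(X)=a\mid Y=c)}\mp1-\alpha\Big)\,p_c(x)\,e_{c'}. \tag{1}
$$

For the other two criteria the denominator is $1/2$, and $p_c(x)e_{c'}$ is replaced by $e_{c'}$ or by $p(x)$.

**The projection and its dual.** The projection $h^\star$ minimizes $\mathbb E\,\mathrm{KL}(h\|p)$ over fair classifiers. For $\lambda\in\mathbb R_+^K$, let

$$
v(x;\lambda)=-G(x)^T\lambda,\qquad h^\lambda_c\propto p_ce^{v_c},\qquad \ell_x(\lambda)=\log\sum_c p_c(x)e^{v_c(x;\lambda)},\qquad D=\mathbb E\,\ell_X .
$$

Then $h^\star=h^{\lambda^\star}$ for any minimizer $\lambda^\star$ of $D$ [AAW+20]. Since $\nabla D=-\mathbb E[Gh^\lambda]$, a vector $\lambda\ge0$ is optimal exactly when $h^\lambda$ is fair and every constraint with a positive multiplier is tight.

Define the seminorm $\|u\|_G=\max_x\operatorname{osc}(G(x)^Tu)$. An instance has *tilt radius* at most $R$ if some minimizer has $\|\lambda^\star\|_G\le R$. This means that the projection changes the odds between any two classes by a factor of at most $e^R$.

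A classifier $\hat h$ is *$\varepsilon$-accurate* if $\mathbb E\|\hat h-h^\star\|_1^2\le2\varepsilon$. First-order optimality and Pinsker's inequality give

$$
D(\lambda)-D(\lambda^\star)\ \ge\ \mathbb E\,\mathrm{KL}(h^\star\|h^\lambda)\ \ge\ \tfrac12\,\mathbb E\|h^\lambda-h^\star\|_1^2 .
$$

Our protocols achieve dual gap $\varepsilon$, the measure used in [AHJ+22, Theorem 4]. Our lower bounds need only $\varepsilon$-accuracy.

**Parallel protocols.** The data $(\mathcal X,s,p,G)$ are public. The distribution $P$ is a mixture, with public weights, of distributions held privately by the workers. In each *round*, every worker posts at most $B$ bits on a shared board. Finally, a server reads the board and outputs a classifier. Shared randomness and unlimited local computation are allowed. The output must be $\varepsilon$-accurate with probability at least $2/3$.

Our upper bounds are deterministic and allow any number of workers. Our lower bounds use two workers, each knowing the distribution of one group exactly. Such workers can generate as many samples as they like. The lower bounds therefore apply, at every sample size, to every algorithm that sees the data through finite-precision sums of per-sample quantities. In particular, one iteration of `FairProjection` is one round.

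**Assumption 1.** All base scores are at least $C^{-5}$. Moreover, $B=C^b$ and $\varepsilon=C^{-L}$, where $b\ge c_0$ and $c_0b\le L\le C^{1/4}$ for a sufficiently large constant $c_0=c_0(\alpha)$.

In particular, $C$ is large and the entries of $G$ are at most $\mathrm{poly}(C)$. The multipliers are polynomially bounded too. Indeed, for the uniform classifier $u$,

$$
0\ge D(\lambda^\star)\ge-\lambda^{\star T}\mathbb E[Gu]-\mathbb E\,\mathrm{KL}(u\|p)\ge\alpha C^{-6}\|\lambda^\star\|_1-5\log C,
$$

so $\|\lambda^\star\|_1\le C^7$.

**Pointer chasing.** Let $\mathcal W$ be a set of size $n$ with a fixed element $w^0$. Alice holds $f_A:\mathcal W\to\mathcal W$ and Bob holds $f_B:\mathcal W\to\mathcal W$. For $j\le k$, let $f_j=f_A$ if $j$ is odd and $f_j=f_B$ if $j$ is even. Put $w^j=f_j(w^{j-1})$.

**Theorem 1 ([MYZ24, Theorem 1.2 and Corollary 1.3]).** *Identify $\mathcal W$ with $[n]$. Suppose a public-coin protocol with $k-1$ alternating messages, Alice speaking first, computes the parity of $w^k$ with error at most $1/3$. Then it communicates $\Omega(n/k)$ bits.*

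## 3 The round complexity of equalized odds

Let $T_{\rm EO}(R)$ be the least number of rounds that suffices for all EO instances that satisfy Assumption 1 and have tilt radius at most $R$.

**Theorem 2.** *Suppose Assumption 1 holds.*

**(i)** *If $1\le R\le\frac1{40}\log B$, then $\displaystyle T_{\rm EO}(R)=\Theta\Big(\frac{\log(1/\varepsilon)}{\log B}\Big)$.*

**(ii)** *If $c_0\log B\le R\le(C/L)^{1/3}$, then $\displaystyle T_{\rm EO}(R)=\Theta\Big(\frac{R\,\log(1/\varepsilon)}{\log B}\Big)$.*

*Proof.* See Appendices A.1–A.4 for the lower bounds and Appendix A.5 for the upper bounds. ∎

The round complexity thus grows by a factor of order $\log B$ while $R$ grows by only a constant factor.

The lower bounds use the fact that EO compares the groups separately for each *true* class. When several true classes are nearly indistinguishable, the multiplier concentrates on the one with the largest disparity. A rare subpopulation of one group can decide which class this is. That decision changes the scores of a rarer subpopulation of the other group, which decides the next active constraint. The active constraints then spell out a pointer path.

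Taking $\varepsilon=N^{-1/2}$, $C=\lceil\log^4N\rceil$, and $R\in\{1,c_0\log B\}$ gives the third and fourth rows of Table 1. Taking $R=(C/L)^{1/3}$ gives the last row.

**Corollary 1.** *Fix $b\ge c_0$ and $L\ge c_0b$, and let $N=C^{2L}$. As $C\to\infty$, reaching accuracy $N^{-1/2}$ under EO with $C^b$-bit messages requires $\Omega_{b,L}(C^{1/3})=N^{\Omega(1)}$ rounds.*

**Remark 1.** Corollary 1 does not contradict a guarantee for one fixed instance as $N\to\infty$. It limits how uniform such a guarantee can be. If an algorithm with polynomial-length messages always finishes within $A(C)\log N$ rounds, then $A(C)=\Omega(C^{1/3}/\log C)$.

## 4 The round complexity of statistical parity

Define $T_{\rm SP}$ in the same way, with no restriction on the tilt radius.

**Theorem 3.** *Under Assumption 1,*

$$
\frac{\log L}{\log(200\,b)}-2\ <\ T_{\rm SP}\ \le\ \frac{\log L}{\log(b/50)}+1 .
$$

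*Proof.* See Appendices A.6 and A.7. ∎

In other words, each round can multiply the number of correct digits by $\Theta(b)$, and no protocol sustains a higher order. For fixed $b$, this gives the second row of Table 1. As $b$ grows, the leading constants of the two bounds agree.

The third criterion needs no interaction, because its dual has only four variables.

**Proposition 1.** *Under Assumption 1, one round suffices for overall accuracy equality.*

*Proof.* See Appendix A.6. ∎

**Remark 2.** The same proof shows that, for fixed $C$, one round of $\mathrm{polylog}(1/\varepsilon)$ bits suffices under any of the three criteria. Multi-round lower bounds against messages of that length therefore require $C$ to grow.

## 5 Closing remarks and limitations

The three criteria that `FairProjection` treats alike have very different parallel costs. Its logarithmic iteration count can be improved exponentially for statistical parity and removed for overall accuracy equality. For equalized odds, only a factor of order $\log B$ can be saved, and only when the tilt is small.

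Theorem 2 does not locate the transition inside the window $\frac1{40}\log B<R<c_0\log B$. We treat only the KL-divergence, for which the rates in [AHJ+22] are stated. Our protocols minimize rounds, and we make no claim about their local running time. The lower bounds do not cover algorithms that rely on a random split of the data among workers. Finally, the hard instances are worst-case constructions and are compatible with fast convergence on benchmarks.

## Appendix A: Proofs

Appendix A.1 gives the reduction used in all lower bounds. Appendices A.2–A.5 prove Theorem 2, and Appendices A.6–A.7 prove the results of Section 4. Auxiliary symbols are local to each proof, except that A.3 and A.4 use the notation of A.2.

### A.1 From pointer chasing to projection

**Lemma 1.** *Let $n\ge B^4$ and $2\le k\le B$. Suppose each pair $(f_A,f_B)$ is assigned an instance, with the following properties.*

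1. *The public data do not depend on $(f_A,f_B)$. The distribution of group 1 depends only on $f_A$, and that of group 2 only on $f_B$.*
2. *There is a fixed measure $Q$ with $Q\le P$ for all inputs, such that the projections $h,h'$ of any two inputs with different $w^k$ satisfy $\int\|h-h'\|_1^2\,dQ>8\varepsilon$.*

*Then $k-2$ rounds do not suffice.*

*Proof.* By the triangle inequality in $L^2(Q)$, an $\varepsilon$-accurate output determines $w^k$. Let Alice and Bob play the two workers. In the $j$-th alternating message, the speaker sends all of their unsent posts up to round $j$. These can be computed from the previous messages. After $k-2$ messages one player knows the whole board, and announces the parity of $w^k$. This uses $k-1$ messages and at most $2B^2$ bits, whereas Theorem 1 requires $\Omega(B^3)$ bits. ∎

### A.2 An embedding into equalized odds

**Classes.** Fix integers $m,q$ and an odd $J\ge3$ with $(J+1)mq+2\le C$. There is one special class, called $0$. There are *marker* classes $(j,i,l)$, with level $j\in\{0,\dots,J\}$, position $i\in[m]$, and letter $l\in[q]$. The remaining classes are *neutral*.

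The $q$ markers with a given $(j,i)$ form a *block*, and $\mathcal F$ is the set of blocks. Group 1 *owns* the odd levels and group 2 the even levels, so each owns half of the blocks. Put

$$
\varrho=1+\frac\alpha2,\qquad \kappa=\frac{(1+\alpha)\varrho}{\varrho-\alpha},\qquad \eta=C^{-3}.
$$

**Points.** A point is specified by its group, its score $p_0$, and a *loading* $\phi_c\in[0,2]$ for each marker $c$. Its marker scores are

$$
p_c=C^{-2}(\eta+\phi_c)\times\begin{cases}1&\text{if its group owns }c,\\ \varrho&\text{otherwise.}\end{cases}
$$

The neutral classes share the remaining probability equally. Loadings that we do not mention are zero.

A *gadget* is a pair of nonzero measures $\nu_1,\nu_2$, depending only on $f_A$ and $f_B$ respectively, such that:

- $\nu_a$ has mass $|\nu_a|\le C^{-8}$ and is supported on points of group $a$ with $p_0=1/2$;
- $|\nu_a|$ and $\int\phi_c\,d\nu_a$ do not depend on the inputs, and the integral is the same for all $c$ in a block.

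Its *width* $W$ is the maximum of $\sum_{F\in\mathcal F}\max_{c\in F}\phi_c$ over all gadget points and all inputs.

**The instance.** Let $\theta=\theta(\alpha)$ be a small constant, with $\kappa\theta\le1/4$. The distribution of group $a$ is the sum of three parts.

1. The gadget measure $\nu_a$.
2. A *balancing point* of mass $|\nu_{\bar a}|$, with $p_0=1/2$ and with loading equal to the mean loading under $\nu_{\bar a}$.
3. *Bulk points* $x_{a,F}$, for $F\in\mathcal F$, which share the remaining mass equally. The point $x_{a,F}$ has loading $\theta$ on the block $F$, and

$$
p_0=\begin{cases}\sigma\big(\sigma^{-1}(\kappa\theta)+\theta\big)&\text{if $a$ owns }F,\\ \sigma\big(\sigma^{-1}(\theta)-\kappa\theta\big)&\text{otherwise.}\end{cases}
$$

The domain $\mathcal X$ consists of all points that occur for some input. All scores are at least $C^{-5}$. The joint law of group and label does not depend on the inputs, so neither does $G$. Hence condition 1 of Lemma 1 holds. Also, $\mathbb E_1\phi_c=\mathbb E_2\phi_c$ and $\mathbb E_1p_0=\mathbb E_2p_0$.

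Now select one marker $c_F$ from each block $F$. Let $\gamma_F(x)=-1$ if the group of $x$ owns $F$, and $\gamma_F(x)=\kappa$ otherwise. For $\Lambda$ in the box $[1-1/C,\,1+1/C]^{\mathcal F}$, define

$$
v_\Lambda(x)=\sum_F\Lambda_F\,\gamma_F(x)\,\big(\eta+\phi_{c_F}(x)\big). \tag{2}
$$

The $\eta$-terms in (2) sum to $O(C^{-2})$, and this sum is constant on each group. For a marker $c$ owned by group $a$, define

$$
\Phi_c(\Lambda)=\int\phi_c\,\sigma(v_\Lambda)\,d\nu_a-\kappa\int\phi_c\,\sigma(v_\Lambda)\,d\nu_{\bar a}.
$$

**Lemma 2.** *Suppose $\Phi_c(\Lambda)\le\Phi_{c_F}(\Lambda)$ for every $\Lambda$ in the box, every block $F$, and every $c\in F$. Then, for some $\Lambda$ in the box, the EO projection multiplies $p_0$ by $e^{v_\Lambda}$ and renormalizes. The tilt radius is at most $\max\{1,3\kappa W\}$.*

*Proof.* Let $h$ be the classifier obtained from $v_\Lambda$ in this way. On gadget points, $h_0=\sigma(v_\Lambda)$.

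*Step 1: the relevant constraints.* Let $c$ be a marker owned by $a$. Then $P(s(X)=a\mid Y=c)=1/(1+\varrho)$. The constraint $r_a(c,0)\le(1+\alpha)\bar r(c,0)$ is therefore equivalent to $r_a(c,0)\le\kappa\, r_{\bar a}(c,0)$, that is, to

$$
\Gamma_c:=\mathbb E_a[(\eta+\phi_c)h_0]-\kappa\,\mathbb E_{\bar a}[(\eta+\phi_c)h_0]\le0 .
$$

For $c\in F$, its row in (1) is a positive multiple of $-\gamma_F(x)(\eta+\phi_c(x))e_0$. So (2) is the tilt of a nonnegative dual vector supported on the constraints $\Gamma_{c_F}\le0$, and $\partial D/\partial\Lambda_F=-\Gamma_{c_F}/2$.

*Step 2: making the selected constraints tight.* At $x_{a,F}$ we have $v_\Lambda=\theta\Lambda_F\gamma_F+O(C^{-2})$. For $c\in F$, the $\eta$-terms and the non-bulk points contribute $O(C^{-3})$ to $\Gamma_c$. Hence

$$
\frac{|\mathcal F|}{\theta}\,\Gamma_c=\psi(\Lambda_F-1)+O(C^{-2}),\qquad
\psi(y)=\sigma\big(\sigma^{-1}(\kappa\theta)-\theta y\big)-\kappa\,\sigma\big(\sigma^{-1}(\theta)+\kappa\theta y\big).
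$$

Here $\psi(0)=0$ and $\psi'(0)<0$. Thus $\partial D/\partial\Lambda_F$ is positive on the face $\Lambda_F=1+1/C$ and negative on the opposite face. A minimizer of $D$ over the box is therefore interior. Fix one. It satisfies $\Gamma_{c_F}=0$ for every $F$.

*Step 3: the pairs $(c,0)$ with $c$ a marker.* Bulk and balancing points load all markers of a block equally. So for $c\in F$,

$$
\Gamma_c=\Gamma_c-\Gamma_{c_F}=\Phi_c-\Phi_{c_F}\le0 .
$$

The estimates of Step 2 also give $r_a(c,0)/r_{\bar a}(c,0)=\kappa+O(1/C)>1$. Consequently $0\le r_a-\bar r\le\alpha\bar r$ and $0\le\bar r-r_{\bar a}=(r_a-\bar r)/\varrho\le\alpha\bar r$. All four constraints for this pair hold.

*Step 4: all other pairs $(c,c')$.* The four constraints for a pair hold whenever $r_1/r_2$ lies between $1/(1+\alpha)$ and $1+\alpha$. If $c=0$, the groups are equally likely given $Y=c$, so the permitted range extends from $(1-\alpha)/(1+\alpha)$ to $(1+\alpha)/(1-\alpha)$.

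Write $\approx$ for equality up to a factor $1+O(\theta)+o(1)$ as $C\to\infty$. On non-bulk points, $h_{c'}\le2p_{c'}$, and each base score is at most $O(C^3)$ times its minimum over the bulk. These points have mass $O(C^{-8})$, so their relative contribution to $\mathbb E_a[p_ch_{c'}]$ and $\mathbb E_a[p_c]$ is $O(C^{-2})$. On the bulk, $h\approx p$, and the neutral scores are constant up to $\approx$. There are three cases.

- Suppose $c,c'\ne0$. The scores of a nonzero class at $x_{1,F}$ and $x_{2,F}$ have ratio $\approx1$ or $\approx\varrho^{\pm1}$, independently of $F$. The factor for $c$ cancels in the rate, so $r_1/r_2\approx1$ or $\varrho^{\pm1}$.
- Suppose neither class is a marker. The law of $p_0$ on the bulk is the same in both groups, so $r_1/r_2\approx1$.
- Suppose $c=0$ and $c'$ is a marker in a block $F$ owned by $a$. The points $x_{1,F}$ and $x_{2,F}$ dominate the numerators. So $r_a/r_{\bar a}\approx\kappa/\varrho=(1+\alpha)/(1-\alpha/2)$.

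Each limiting ratio is strictly inside its permitted range. Thus $h$ is fair for small $\theta$ and large $C$. By Step 2 and the optimality criterion of Section 2, it is the projection.

Finally, $|v_\Lambda|\le1$ on the bulk. On gadget points $|v_\Lambda|\le2\kappa W+O(C^{-2})$, and by convexity the same bound holds on balancing points. ∎

**Common choices for both gadgets.** The pointers will be words, $\mathcal W\subseteq[q]^m$. Let $J$ be the odd number in $\{k+1,k+2\}$, and let $f_j$ be the identity for $j>k$. We select the marker $(j,i,w^j_i)$ from block $(j,i)$. Define

$$
\pi^j_{il}(w)=\mathbb 1[w_i=l]\quad(j\ge1),\qquad \pi^0_{il}(w)=\mathbb 1[w_i=w^0_i].
$$

At the selected marker, this equals $\mathbb 1[w_i=w_i^j]$ on every level. All markers in a level-0 block will have identical loadings, so the hypothesis of Lemma 2 needs checking only for $j\ge1$.

### A.3 Proof of Theorem 2(ii): lower bound

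Choose a prime $q\in[R/(24\kappa),\,R/(12\kappa)]$ and put $m=q$. Let $d$ be least such that $n=q^d\ge B^4$, so that $n\le B^5$. Put

$$
z=5\log n,\qquad g=1+2z/q .
$$

For large $c_0$ we have $d\le\log n$ and $z\le q/2$, so $g\le2$.

Let $\mathcal W$ be the Reed–Solomon code of all polynomials over $\mathbb F_q$ of degree less than $d$. Write $\operatorname{agr}(w,w')$ for the number of positions in which two words agree. Distinct codewords have $\operatorname{agr}<d$. Each letter occurs in each position in exactly $n/q$ codewords.

Take $k=\lfloor qL/(200b)\rfloor-2$. Since $R^3L\le C$, we have $(J+1)q^2+2\le C$.

**The gadget.** For each $j\in[J]$ and $w\in\mathcal W$, give the owner of level $j$ two points, each of mass $\mu_j=g^{-2j}/(2nC^9)$:

$$
\begin{aligned}
x_{j,w}:&\quad \phi_{(j,i,l)}=\mathbb 1[f_j(w)_i=l]+z/q,\qquad \phi_{(j-1,i,l)}=(g/\kappa)\,\pi^{j-1}_{il}(w);\\
x'_{j,w}:&\quad \phi_{(j,i,l)}=\mathbb 1[f_j(w)_i\ne l]+z/q .
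\end{aligned}
$$

The level-$j$ loadings of the two points sum to a constant, and $\sum_w\pi^{j-1}_{il}(w)=n/q$. So this is a gadget. Its width is at most $4q$, which gives $\max\{1,3\kappa W\}\le R$.

**Checking Lemma 2.** By (2), up to an error of at most $1$,

$$
v_\Lambda(x_{j,w})=g\operatorname{agr}(w,w^{j-1})-\operatorname{agr}(f_j(w),w^j)-z .
$$

The right side equals $z$ if $w=w^{j-1}$, and is at most $2(d-1)-z$ otherwise. Also $v_\Lambda(x'_{j,w})\le1-z$. Hence $\sigma(v_\Lambda)$ is within $n^{-3}$ of $1$ at each point $x_{j,w^{j-1}}$, and within $n^{-3}$ of $0$ at every other gadget point. With $\mu_{J+1}=0$, it follows that

$$
\Big|\Phi_{(j,i,l)}-\frac{\mu_jz}q-(\mu_j-g\mu_{j+1})\,\mathbb 1[l=w^j_i]\Big|\le\frac{5\mu_j}{n^2}.
$$

Since $\mu_j-g\mu_{j+1}\ge\mu_j(1-1/g)\ge\mu_jz/q>10\mu_j/n^2$, the selected marker maximizes $\Phi$ in its block. So Lemma 2 applies.

**Separation.** The points $x_{J,w}$ do not depend on the inputs, and each has $P$-mass $\mu_J/2$. Let $Q$ be the restriction of $P$ to them. The value $h_0^\star(x_{J,w})$ is within $n^{-3}$ of $\mathbb 1[w=w^k]$. Inputs with different $w^k$ therefore satisfy

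$$
\int\|h-h'\|_1^2\,dQ\ \ge\ \frac{\mu_J}2\ \ge\ \frac{e^{-4zJ/q}}{4B^5C^9}\ \ge\ \frac{\sqrt\varepsilon}{4B^5C^9}\ >\ 8\varepsilon .
$$

Here we used $z\le25\log B$, $J\le qL/(200b)$, and $L\ge c_0b$. By Lemma 1, more than $k-2=\Omega(RL/b)$ rounds are needed. ∎

### A.4 Proof of Theorem 2(i): lower bound

A small tilt cannot saturate $\sigma$, so we detect the correct pointer through a high derivative instead.

Let $q=\lfloor\sqrt C\rfloor$, and let $d$ be the least odd integer with $q^d\ge B^4$. Then $3\le d\le10b\le C^{1/4}$. Put $m=d$, $\mathcal W=[q]^d$, $n=q^d$, and $k=\lfloor L/(10d)\rfloor-2$. Then $(J+1)dq+2\le C$ and $n2^dd\le C^d$.

The partial-fraction expansion of $\sigma$ gives

$$
\sigma^{(d)}(y)=-\,d!\sum_{u\in\mathbb Z\text{ odd}}(y-\mathrm i\pi u)^{-d-1}.
$$

For real $|y|\le1/(d+1)$, every summand has argument within $1/\pi$ of the argument of $(-1)^{(d+1)/2}$. So $\sigma^{(d)}$ has constant sign on this interval. The terms $u=\pm1$ show that $|\sigma^{(d)}|\ge4^{-d-1}$ there.

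**The gadget.** Let $\tau=C^{-4d}$. For $\xi\in\{0,1\}^d$, let $\chi(\xi)=(-1)^{d-|\xi|}\operatorname{sign}\sigma^{(d)}(0)$. For each $j\in[J]$, $w\in\mathcal W$ and $\xi$, give the owner of level $j$ a point $x_{j,w,\xi}$ of mass $\mu_j=C^{-8dj}$, with

$$
\phi_{(j-1,i,l)}=\frac{\xi_i\,\pi^{j-1}_{il}(w)}{\kappa C},\qquad
\phi_{(j,i,l)}=\tau\big(1+\chi(\xi)\,\mathbb 1[f_j(w)_i=l]\big).
$$

Since $\sum_\xi\chi(\xi)=0$, this is a gadget. It has $3\kappa W\le1$.

**Checking Lemma 2.** By (2), up to an error of at most $4d\tau$,

$$
v_\Lambda(x_{j,w,\xi})=y_0+\frac1C\sum_{i:\,w_i=w_i^{j-1}}\Lambda_{(j-1,i)}\,\xi_i, \tag{3}
$$

where $y_0=O(C^{-2})$ does not depend on $(w,\xi)$. Let $Z_w=\sum_\xi\chi(\xi)\,\sigma(v_\Lambda(x_{j,w,\xi}))$.

First ignore the error in (3). If $w\ne w^{j-1}$, then (3) does not depend on some $\xi_i$, so $Z_w=0$. If $w=w^{j-1}$, then $Z_w$ is a $d$-th mixed difference of $\sigma$. In that case

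$$
Z_w\ge(2C)^{-d}\,4^{-d-1}\ge C^{-2d}.
$$

Restoring the error changes the values $Z_w$ by at most $n2^dd\tau\le C^{-3d}$ in total. The points $x_{j+1,w,\xi}$ contribute at most $n2^d\mu_{j+1}\le\mu_j\tau C^{-3d}$, in absolute value, to $\Phi_{(j,i,l)}$. Thus, up to a term independent of $l$,

$$
\frac{\Phi_{(j,i,l)}}{\mu_j\tau}=\sum_{w:\,f_j(w)_i=l}Z_w+O(C^{-3d}).
$$

This is at least $C^{-2d}-O(C^{-3d})$ for $l=w_i^j$, and is $O(C^{-3d})$ otherwise. So Lemma 2 applies, with tilt radius at most $1$.

**Separation.** Let $Q$ be the restriction of $P$ to the input-independent points $x_{J,w,\xi}$. Take two inputs with different final pointers, and let $w$ be the final pointer of the first. By (3), the tilt at $x_{J,w,\mathbf 1}$ is $d/C+O(d/C^2)$ for the first input and at most $(d-1)/C+O(d/C^2)$ for the second. The two projections therefore differ there by $\Omega(1/C)$. Since $8dJ\le0.8L$,

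$$
\int\|h-h'\|_1^2\,dQ=\Omega(C^{-8dJ-2})>8\varepsilon .
$$

By Lemma 1, more than $k-2=\Omega(L/b)$ rounds are needed. ∎

### A.5 Proof of Theorem 2: upper bounds

This protocol works for all three criteria. We may assume $R\le\mathrm{poly}(C)$. The public convex set

$$
\mathcal K=\{\lambda\ge0:\ \|\lambda\|_1\le C^7,\ \|\lambda\|_G\le R\}
$$

contains $0$ and a minimizer $\lambda^\star$.

The quadratic form $u^T\nabla^2\ell_x(\lambda)u$ is the variance of $v_c(x;u)$ under $c\sim h^\lambda(x)$. If $\|\lambda-\lambda'\|_G\le s$, then $h^\lambda\le e^sh^{\lambda'}$, and hence

$$
\nabla^2\ell_x(\lambda)\preceq e^s\,\nabla^2\ell_x(\lambda'). \tag{4}
$$

Put $s=\frac1{20}\log B$, $\eta=e^{-3s}/8$, $\zeta=\varepsilon^2$, and $\lambda_0=0$. Given $\lambda_t$, let $\mathcal T=\{\lambda\in\mathcal K:\|\lambda-\lambda_t\|_G\le s\}$. Let $H_x=\nabla^2\ell_x(\lambda_t)$, and let $\Psi_x$ be $\ell_x$ minus its tangent plane at $\lambda_t$.

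**The message.** Fix a worker, and write $\mathbb E'$ for expectation under its distribution. The leverage scores $\tau_x=\operatorname{tr}\big((\mathbb E'H_X)^+H_x\big)$ have mean at most $K$. On the worker's support, $H_x\preceq\tau_x\mathbb E'H_X$. By (4), on $\mathcal T$,

$$
0\le\Psi_x\le e^{2s}\tau_x\,\mathbb E'\Psi_X .
$$

Sample points with density proportional to $1+\tau_x$ relative to the worker's distribution, and weight each by the reciprocal of that density. The weights are at most $K+1$. Each weighted $\Psi_x$ is an unbiased estimate of $\mathbb E'\Psi_X$ and is at most $(K+1)e^{2s}\,\mathbb E'\Psi_X$.

All these functions are $\mathrm{poly}(C)$-Lipschitz in $\lambda$, $\log p(x)$ and $G(x)$. Apply Hoeffding's inequality on a net of $\mathcal T$ of size $(C/\varepsilon)^{O(K)}$. It shows that some sample of size $e^{10s}\mathrm{poly}(C)=\sqrt B\,\mathrm{poly}(C)$ estimates $\mathbb E'\Psi_X$ throughout $\mathcal T$ with error at most $\eta\,\mathbb E'\Psi_X+\zeta/2$.

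The worker finds such a sample. It posts the weights, the values of $\log p$ and $G$ on the sample, and its exact gradient at $\lambda_t$, all rounded to $O(\log(C/\varepsilon))$ bits per entry. Rounding adds error at most $\zeta/2$. The message fits in $B$ bits because $b\ge c_0$.

**The update.** Averaging the messages gives a public function $\hat D$ with $|\hat D-D+D(\lambda_t)|\le\eta\Psi+\zeta$ on $\mathcal T$, where $\Psi=\mathbb E\Psi_X$. Let $\lambda_{t+1}$ minimize $\hat D$ on $\mathcal T$.

Let $\lambda^\circ$ minimize $D$ on $\mathcal T$, and put $\mathcal E(\lambda)=D(\lambda)-D(\lambda^\circ)$ and $H=\mathbb EH_X$. By (4) and first-order optimality, for $\lambda\in\mathcal T$,

$$
\mathcal E(\lambda)\ge\tfrac12e^{-s}\|\lambda-\lambda^\circ\|_H^2,\qquad
\Psi(\lambda)\le\tfrac12e^s\|\lambda-\lambda_t\|_H^2\le2e^{2s}\big(\mathcal E(\lambda)+\mathcal E(\lambda_t)\big).
$$

We also have $\mathcal E(\lambda_{t+1})\le\eta\Psi(\lambda_{t+1})+\eta\Psi(\lambda^\circ)+2\zeta$. Combining these gives $\mathcal E(\lambda_{t+1})\le e^{-s}\mathcal E(\lambda_t)+4\zeta$.

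Let $\Delta_t=D(\lambda_t)-D(\lambda^\star)$. Since $\|\lambda_t-\lambda^\star\|_G\le2R$, convexity along the segment to $\lambda^\star$ gives $\mathcal E(\lambda_t)\ge\min\{1,s/(2R)\}\,\Delta_t$. Therefore

$$
\Delta_{t+1}\le\Big(1-(1-e^{-s})\min\Big\{1,\frac s{2R}\Big\}\Big)\Delta_t+4\zeta. \tag{5}
$$

Initially $\Delta_0=\mathbb E\,\mathrm{KL}(h^\star\|p)\le5\log C$. In case (i), the factor in (5) is $B^{-1/20}$. In case (ii), it is $1-\Omega(\log B/R)$. In both cases the accumulated additive error is at most $\mathrm{poly}(C)\,\zeta\le\varepsilon/2$. The upper bounds follow. ∎

### A.6 Proofs of Proposition 1 and of the upper bound in Theorem 3

**Taylor models.** Up to an affine function of $z$, $\ell_x(\lambda+zu)$ equals $\log\sum_ch_c^\lambda(x)e^{z\tilde v_c}$ for some $\tilde v$ with $|\tilde v_c|\le\|u\|_G/2$. For complex $z$ with $|z|\,\|u\|_G\le1/2$, the sum is within $1/2$ of $1$. Its logarithm is thus analytic and bounded by $1$. By Cauchy's estimates, the degree-$d$ Taylor polynomial of $D$ at $\lambda$ has error at most

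$$
2\,(2\|u\|_G)^{d+1}\quad\text{at }\lambda+u,\qquad\text{for }d\ge1\text{ and }\|u\|_G\le\tfrac14 . \tag{6}
$$

**Proof of Proposition 1.** Here $K=4$, so $\{\lambda\ge0:\|\lambda\|_1\le C^7\}$ is covered by $\mathrm{poly}(C)$ balls of $\|\cdot\|_G$-radius $1/4$. Each worker posts its rounded Taylor polynomial of degree $O(\log(1/\varepsilon))$ at every center. This takes $\mathrm{poly}(C)$ bits. By (6), the server then knows $D$ to within $\varepsilon/2$ on the whole set, and minimizes its estimate. ∎

**Under SP the tilt is small.** From now on, $\kappa=(1+\alpha)/(1-\alpha)$. The SP constraints are $r_1(c)\le\kappa r_2(c)$ and $r_2(c)\le\kappa r_1(c)$. The optimal tilts depend only on the group. They have the form

$$
v^{(1)}=-\mu+\kappa\mu',\qquad v^{(2)}=\kappa\mu-\mu',\qquad\mu,\mu'\in\mathbb R_+^C .
$$

The two constraints for a class cannot both be tight, so $\mu_c\mu'_c=0$. Thus $-v_c^{(1)}$ and $v_c^{(2)}$ are increasing functions of $\mu_c-\mu'_c$, with slopes in $[1,\kappa]$.

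Unless the tilts vanish, we may assume by symmetry that $\mu_c=\max_{c'}\mu_{c'}>0$. Class $c$ then has the largest tilt in group 2, so $r_1(c)=\kappa r_2(c)\ge C^{-5}$. It has the smallest tilt in group 1, so $r_1(c)\le C^5e^{-\operatorname{osc}v^{(1)}}$. Hence $\operatorname{osc}v^{(1)}\le10\log C$, and the tilt radius is at most $R=10\kappa\log C$.

Define $\mathcal K$ with this $R$. On $\mathcal K$, all scores $h_c^\lambda$ are at least $C^{-5}e^{-R}$. The variance of a vector $v$ under such scores is at least $\frac12C^{-5}e^{-R}(\operatorname{osc}v)^2$. Since tilts are constant on each group, there is a constant $c_1$ such that

$$
D(\lambda)-D(\lambda^\star)\ge C^{-c_1}\|\lambda-\lambda^\star\|_G^2\qquad(\lambda\in\mathcal K). \tag{7}
$$

**The protocol.** First run one round of the protocol in A.5. For large $c_0$ we have $R\le\frac1{40}\log B$. So (5) and (7) give $\|\lambda_1-\lambda^\star\|_G\le\delta_1:=C^{-b/50}$.

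Now suppose $\|\lambda_t-\lambda^\star\|_G\le\delta_t\le\delta_1$. Each worker posts its Taylor polynomial of degree $d=\lfloor b/4\rfloor$ at $\lambda_t$, rounded to uniform error $\varepsilon/4$ on $\mathcal K$. There are at most $(4C+1)^d\le\sqrt B$ coefficients of $\mathrm{poly}(C)$ bits each, so the message fits.

Let $\lambda_{t+1}$ minimize the averaged polynomial over $\{\lambda\in\mathcal K:\|\lambda-\lambda_t\|_G\le\delta_t\}$. This set contains $\lambda^\star$, so (6) gives

$$
\Delta_{t+1}\le4(2\delta_t)^{d+1}+\frac\varepsilon2\le\frac12C^{-c_1}\delta_t^{b/10}+\frac\varepsilon2 .
$$

If the first term on the right is at most $\varepsilon/2$, we stop. Otherwise (7) allows us to take $\delta_{t+1}=\delta_t^{b/20}$. Hence $\delta_t\le C^{-(b/50)^t}$, and the protocol stops by round $t+1$ once $(b/50)^{t+1}\ge L$. ∎

### A.7 Proof of Theorem 3: lower bound

Take $q$, $d$, $n$ and $\mathcal W=[q]^d$ as in A.4, and keep $\kappa=(1+\alpha)/(1-\alpha)$. Let $k\ge2$ satisfy $(200b)^k\le L$. We show that $k-2$ rounds do not suffice, which proves the bound.

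**The instance.** Let $I=[k]\times[d]\times[q]$, and call the first coordinate the level. Note that $2|I|<C$. There are two classes $(\iota,\pm)$ for each $\iota\in I$. The other classes are neutral and share the remaining probability equally. The points are the pairs $(a,z)$, with $a$ a group and $z\in\{\pm1\}^I$. Their scores are

$$
p_{\iota,\pm}(a,z)=\beta_a(1\pm z_\iota/2),\qquad \beta_2=C^{-2},\quad\beta_1=\kappa e^{1+\kappa}\beta_2 .
$$

For a word $w$, let $I_j(w)=\{(j,i,w_i):i\in[d]\}$. Define *edges* $E\subset I$ as follows.

- The edges of level 1 are the singletons $\{\iota\}$ with $\iota\in I_1(w^1)$.
- The edges of level $j\ge2$ are the sets $I_{j-1}(w)\cup\{\iota\}$ with $w\in\mathcal W$ and $\iota\in I_j(f_j(w))$.

Group 1 owns the edges of odd level, and group 2 those of even level. Put

$$
U=C^{6d},\qquad\delta=U^{-3k-2},\qquad\omega=\frac1{2knd}\ge C^{-d}.
$$

In group $a$, the vector $z$ has density $1+\sum_E\omega_Ez^E$ relative to the uniform law. The sum is over the edges that group $a$ owns, and $z^E=\prod_{\iota\in E}z_\iota$. We take $|\omega_E|=\omega\delta^2$ for singletons and $|\omega_E|=\omega$ otherwise, with signs fixed below. The density is at least $1/2$, and condition 1 of Lemma 1 holds.

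**Step 1: the dual near a symmetric point.** Let $\gamma_1=-1$ and $\gamma_2=\kappa$. In group $a$, tilt class $(\iota,\pm)$ by $\gamma_a(y_\iota\pm t_\iota)$, where $(y,t)$ lies in the box $[\frac12,\frac32]^I\times[-\delta,\delta]^I$. This corresponds to positive multipliers on the constraints $r_1\le\kappa r_2$ for these classes. The normalizer is

$$
Z_a=1-2|I|\beta_a+2\beta_a\sum_\iota e^{\gamma_ay_\iota}\Big(\cosh(\gamma_at_\iota)+\frac{z_\iota}2\sinh(\gamma_at_\iota)\Big)=1+O(1/C).
$$

Write $D=D_\emptyset+\sum_E\omega_ED_E$, where

$$
D_\emptyset=\tfrac12\sum_a\mathbb E_{\rm unif}\log Z_a,\qquad D_E=\tfrac12\,\mathbb E_{\rm unif}\big[z^E\log Z_a\big]\quad(a\text{ the owner of }E).
$$

Negating both $z_\iota$ and $t_\iota$ preserves $Z_a$. So $D_E$ is odd in $t_\iota$ for $\iota\in E$ and even in $t_\iota$ otherwise, and $D_\emptyset$ is even in every $t_\iota$.

Let $\partial_\iota=\partial/\partial t_\iota$. On the box, $\partial_\iota^2D_\emptyset=\Theta(C^{-2})$. Also, $z_\iota\partial_\iota Z_a$ has the sign of $\gamma_a$ and magnitude $\Theta(C^{-2})$. Since $Z_a$ is a sum of terms that each involve a single $t_\iota$, the mixed derivative over a set $V$ of distinct indices is

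$$
\partial_V\log Z_a=(-1)^{|V|-1}(|V|-1)!\;Z_a^{-|V|}\prod_{\iota\in V}\partial_\iota Z_a .
$$

Hence $|\partial_VD_E|\le1$ for $1\le|V|\le d+2$. Moreover, $|\partial_ED_E|\ge C^{-3|E|}$, and the sign of $\partial_ED_E$ depends only on $|E|$ and the owner of $E$. Give $\omega_E$ the opposite sign.

A function that is odd in a variable vanishes when that variable is zero. Repeated use of the mean value theorem therefore gives the following.

- $\partial_\iota D_\emptyset=\Theta(C^{-2})\,t_\iota$.
- If $\iota\notin E$, then $|\partial_\iota D_E|\le|t_\iota\,t^E|\le\delta|t_\iota|$.
- If $\iota\in E$, then $\partial_\iota D_E$ equals $t^{E\setminus\iota}$ times a value of $\partial_ED_E$ in the box.

For singleton edges we absorb the factor $\delta^2$ into the monomial, by the convention $t^\emptyset=\delta^2$. Then, at every point of the box,

$$
\partial_\iota D=A_\iota\Big(t_\iota-\sum_{E\ni\iota}a_{E,\iota}\,t^{E\setminus\iota}\Big),\qquad a_{E,\iota}\ge\frac1U,\quad\sum_{E\ni\iota}a_{E,\iota}\le U. \tag{8}
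$$

Here $A_\iota\in[C^{-3},1]$ and $A_\iota a_{E,\iota}\in[\omega C^{-3(d+1)},\,\omega]$, which gives the stated bounds. These coefficients depend on the point.

**Step 2: the projection lies in the box.** The sum in (8) has absolute value at most $U\delta^2<\delta$. So $\partial_\iota D$ has the sign of $t_\iota$ when $|t_\iota|=\delta$. Also,

$$
\frac{\partial D}{\partial y_\iota}=(1+o(1))\,\kappa\beta_2e^{\kappa y_\iota}-(1+o(1))\,\beta_1e^{-y_\iota}
$$

is negative at $y_\iota=\frac12$ and positive at $y_\iota=\frac32$. A minimizer of $D$ over the box is therefore interior. At it, $r_1=\kappa r_2$ for every class $(\iota,\pm)$. The neutral classes have $r_1/r_2=1+O(1/C)$, so their constraints hold as well. This minimizer thus gives the projection, and it satisfies

$$
t_\iota=\sum_{E\ni\iota}a_{E,\iota}\,t^{E\setminus\iota}. \tag{9}
$$

**Step 3: the solution follows the pointers.** Let $\Pi_0=\delta^2$ and $\Pi_j=\prod_{\iota\in I_j(w^j)}t_\iota$. We claim that, for every $j\in[k]$, $\Pi_{j-1}>0$ and each $\iota$ of level $j$ satisfies

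$$
t_\iota\ge\frac{\Pi_{j-1}}{2U}\ \text{ if }\iota\in I_j(w^j),\qquad
|t_\iota|\le U^{3j}\delta\,\Pi_{j-1}\le\frac{\Pi_{j-1}}{4U}\ \text{ otherwise}. \tag{10}
$$

We argue by induction on $j$. Put $\rho=U^{3(j-1)}\delta$, and let $M$ be the largest $|t_\iota|$ on level $j$. For $\iota$ of level $j$, the sum in (9) has three kinds of terms.

- *The correct term* has monomial $\Pi_{j-1}$. It is present exactly when $\iota\in I_j(w^j)$.
- *Other edges of level $j$* occur only for $j\ge2$ and come from words $w\ne w^{j-1}$. By the induction hypothesis, replacing a correct factor by an incorrect one in the same position multiplies the absolute value by at most $2U\rho\le1$. These monomials are therefore at most $2U\rho\,\Pi_{j-1}$ in absolute value.
- *Edges of level $j+1$* have monomials that contain a variable of level $j$ and a variable of level $j+1$. They are at most $\delta M$ in absolute value.

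Hence $M\le U\Pi_{j-1}+U\delta M$, so $M\le2U\Pi_{j-1}$. The terms of the last two kinds total at most

$$
(2U^2\rho+2U^2\delta)\,\Pi_{j-1}\le U^3\rho\,\Pi_{j-1}
$$

in absolute value. The correct term, when present, is at least $\Pi_{j-1}/U$. This proves (10).

**Step 4: separation.** Let $u_j=\log(2U/\Pi_{j-1})$. Then $u_1\le72kd\log C$. By (10), $u_{j+1}\le du_j+\log(2U)\le(d+1)u_j$. So for every input,

$$
u_k\le u:=72k(d+1)^k\log C .
$$

Take two inputs with different $w^k$, and a position in which these two words differ. Let $\iota$ and $\iota'$ be the corresponding indices of level $k$. By (10), $t_\iota-t_{\iota'}\ge e^{-u}/2$ for one input and $t_\iota-t_{\iota'}\le-e^{-u}/2$ for the other. So one of the two coordinates, say $t_\iota$, differs between the inputs by at least $e^{-u}/2$.

At every point of group 1,

$$
\log\frac{h_{\iota,+}}{h_{\iota,-}}=\log\frac{p_{\iota,+}}{p_{\iota,-}}-2t_\iota,\qquad h_{\iota,\pm}\ge C^{-3}.
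$$

The two projections therefore differ there by at least $C^{-3}e^{-u}/2$ in $\ell_1$. Let $Q$ be one quarter of the uniform law on the points of group 1. Then $Q\le P$, and

$$
\int\|h-h'\|_1^2\,dQ\ge\frac{C^{-6}e^{-2u}}{16}>8\varepsilon,
$$

because $144k(d+1)^k+7\le(200b)^k\le L$. Lemma 1 completes the proof. ∎
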